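# STAR SEARCH ON EVERY NETWORK — A RANDOMIZED 3.089-APPROXIMATION FOR EXPANDING SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kella found that the value of Gal's search game on a star with $k$ directions, divided by $k$, tends to $\kappa=3.0882\ldots$. We obtain this constant as an approximation ratio on every finite network, for a particle placed at a vertex according to a known distribution. For expanding search, where covered ground is retraced free of charge, we give for each fixed $\epsilon>0$ a randomized algorithm with expected polynomial running time and ratio $\kappa+\epsilon$. The best published ratio known to us is $2e+\epsilon$. For search by walking (the minimum latency problem) we obtain the ratio $\kappa+\epsilon$ up to an additive term $C(\epsilon)\,ED$, where $ED$ is the mean distance of the particle from the origin.

## 1. Introduction

A particle lies at a vertex of a network, and a searcher who knows its distribution starts from an origin and wishes to minimize the expected time to reach it. In an **expanding search** he may continue at any moment from any vertex he has already reached. In a **walk** he pays for every edge each time he traverses it. We write $\mathrm{OPT}_e$ and $\mathrm{OPT}_w$ for the two optimal values and $D$ for the distance of the particle from the origin.

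Our starting point is the star with $k$ unbounded directions. Gal [10] conjectured a formula for the value $v_k$ of the game in which the payoff is the walking time divided by $D$. Kella [16] proved it for cyclic nondecreasing plans, and showed (Lemma 4.1 there) that
$$\lim_{k\to\infty}\frac{v_k}{k}=\kappa:=\frac{2(e^a-1)}{a^2}=3.0882\ldots,\tag{1.1}$$
where $a=1.5936\ldots$ is the positive root of $a=2(1-e^{-a})$. For unrestricted plans see Kao, Ma, Sipser and Yin [15] and Ma and Yin [18]. On a large star the optimal plan does not work in rounds of a common depth. Its depth grows steadily, so that different directions are searched at different phases. We show that this mechanism can be used on an arbitrary network.

The main result (Section 4) is a randomized $(\kappa+\epsilon)$-approximation algorithm for expanding search. The second result (Section 5) is an algorithm that finds a walk with expected search time at most $(\kappa+\epsilon)\mathrm{OPT}_w+C(\epsilon)ED$.

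Staggered phases are useful only if the work done at different times adds up. The trees produced by the usual methods for different budgets are unrelated, and each new tree may cover the old vertices again. The principal tool (Section 3) removes this obstacle. It rounds a bounded number of fractional tours, each staying close to vertices already reached, to nested trees, with almost no loss in length or in probability covered.

Expanding search was introduced by Averbakh and Pereira [3], who proved it NP-hard, and by Alpern and Lidbetter [1], who solved it on trees. Hermans, Leus and Matuschke [14] gave an $8$-approximation. Griesbach, Hommelsheim, Klimm and Schewior [13] improved the ratio to $2e+\epsilon\approx5.44$ and showed that there is no approximation scheme unless P = NP. See also [12]. Constant ratios for walks go back to Blum et al. [6] and Goemans and Kleinberg [11]. The best published ratio that we know of is $3.59$, obtained for equally likely vertices by Chaudhuri, Godfrey, Rao and Talwar [7].

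Several of our tools are borrowed. Post and Swamy [19] rounded time-indexed linear programs with the tree packing theorem of Bang-Jensen, Frank and Jackson [4]. Our Lemma 3.1 generalizes the undirected form of that theorem and follows the proof by splitting off in [19] and Blauth and Nägele [5]. Randomly shifted windows are due to Sitters [20], and guessing a skeleton of the optimal tree appears in Arora and Karakostas [2]. The approximation by step functions in Lemma 3.2 is in the spirit of Frieze and Kannan [9].

## 2. Preliminaries

A **network** is a connected graph on a set $V$ of $n$ vertices, with positive integer edge lengths and an origin $o$. The particle is at $v$ with rational probability $p_v$, and $p_o=0$. We pass to the complete graph on $V$, with the distance $c(u,v)$ as edge length, and denote its diameter by $\Delta$. This changes neither problem, since edges can be replaced by shortest paths.

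An expanding search is a sequence of edges, each joining a new vertex to those already reached. To **buy** a set of edges that is joined to the reached vertices means to append them in a suitable order, omitting superfluous ones. For a plan $\varphi$ of either kind, the expected search time $ET_\varphi$ is the integral over time of the probability not yet reached. An optimal walk goes directly from each new vertex to the next, so it is also an expanding search whose tree is a path.

Fix $0<h\le1/4$ with $e^h$ rational, and an integer $J$ with $L=Jh\ge1$. Put
$$\zeta=\frac{e^{-L}}{9J}.\tag{2.1}$$
Eventually $h$ will be small and $L$ large. The symbol $O(\cdot)$ hides absolute constants, and $C$ denotes constants that depend only on $h$ and $J$.

Let $\varphi$ be an expanding search, stopped when all the probability has been reached. Let $\pi_v$ be the probability not yet reached just before $v$ is reached. The **level** $\ell(v)$ is the largest multiple of $h$ that does not exceed $-\ln\pi_v$. The edge by which $v$ is reached has the same level. Levels do not decrease along the search, so the edges of level at most $u$ form a tree $\mathcal T(u)$, whose length we denote by $t(u)$. Since $ET_\varphi$ is the sum of the edge lengths weighted by the $\pi_v$, we have
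$$p\{v:\ell(v)\ge u\}\le e^{-u}\quad(u\in\mathbb R),\qquad \sum_e c(e)e^{-\ell(e)}\le e^hET_\varphi,\tag{2.2}$$
and therefore
$$h\sum_{u\in h\mathbb Z}t(u)e^{-u}\le e^{2h}ET_\varphi .\tag{2.3}$$

Given an **offset** $w_0\in\{-L,-L+h,\dots,-h\}$, the **windows** are the intervals $(w,w+L]$ with $w=w_0,w_0+L,\dots$. Within a window we write $u_j=w+jh$. Averaging (2.3) over the $J$ offsets shows that for one of them
$$\sum_w\big[t(w)e^{-w}+t(w+L)e^{-w-L}\big]=O(ET_\varphi/L).\tag{2.4}$$

A **capacity** is a nonnegative function $z$ on the edges. It **supports** a vector $x\in[0,1]^V$ with $x(o)=0$ if, for each $v\ne o$, every cut separating $v$ from $o$ has capacity at least $2x(v)$. For $B\subset V$ we let $c(z\mid B)$ be the sum of $c(e)z(e)$ over the edges that do not have both ends in $B$.

## 3. Rounding to Nested Trees

**THEOREM 3.1:** *For every $J$ and $\zeta\in(0,1)$ there is an $\eta\in(0,1]$ with the following property. Suppose we are given $\Lambda>0$, a probability vector $m$ on $V$, sets $o\in B_0\subset\dots\subset B_J$, and capacities $z_j$ supporting vectors $x_j$ with $x_0+\dots+x_J\le1$, all data being rational. Assume that for each $j$*

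(i) *$c(z_j\mid B_j)\le\Lambda$, and*

(ii) *both ends of every edge with $z_j(e)>0$ lie within distance $\eta\Lambda$ of $B_j$.*

*Then in expected polynomial time one can find edge sets $F_j$ and vertex sets $R_j$ (with $R_{-1}=\emptyset$) such that $F_j$ joins every vertex of $R_j$ to $R_{j-1}\cup B_j$, and for all $j$*
$$c(F_j)\le c(z_j\mid B_j)+\zeta\Lambda,\qquad m(R_j)\ge\sum_vm_v\sum_{i\le j}x_i(v)-\zeta .\tag{3.1}$$

The proof has two steps. Lemma 3.1 shows that a random set of reached vertices can be extended so that the probabilities of being reached add up. It controls the length only on average, and Lemma 3.2 converts this into a bound for each outcome.

**LEMMA 3.1:** *Let $R\ni o$ be a random subset of $V$ on a finite probability space, and let $z$ support $x$. After atoms are subdivided, there are a random forest $F$, each tree of which contains exactly one vertex of $R$, and a random set $N\subset V(F)\setminus R$ such that*
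$$P(e\in F)\le z(e),\qquad P(v\in N)=\min\{x(v),P(v\notin R)\}\tag{3.2}$$
*for all $e$ and $v$. For rational data they can be computed in polynomial time.*

*Proof:* Put $R^+=R\cup V(F)$ and $g(v)=\min\{1,P(v\in R)+x(v)\}$. It suffices to achieve $P(v\in R^+)\ge g(v)$, because $N$ is then obtained by discarding the excess. We use induction on $n$, the case $n=1$ being trivial. Choose $v\neq o$ with $g(v)$ least.

We use the splitting-off theorem of Lovász [17]. It provides numbers $\mu(uu')\ge0$, indexed by unordered pairs of not necessarily distinct vertices of $V\setminus\{v\}$, such that
$$z(vu)=2\mu(uu)+\sum_{u'\ne u}\mu(uu'),$$
and such that the capacity $z+\mu$ on $V\setminus\{v\}$ has the same minimum cut between any two of its vertices as $z$. One applies the theorem after scaling $z$ to even integers, and $\mu$ can be found in polynomial time [8, 5]. Let $M$ be the sum of all the $\mu(uu')$. The total capacity at $v$ is $2M$, so $M\ge x(v)$.

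Apply the induction hypothesis to $R\setminus\{v\}$ and $z+\mu$, and direct the resulting forest away from its roots. For each edge $uu'$, call it *borrowed* on an event of probability at most $\mu(uu')$, chosen so that its other uses have probability at most $z(uu')$.

In each outcome, replace every borrowed edge $u\to u'$ by $v\to u'$. If $v\notin R$ and some edge was borrowed, also add $u\to v$ for one borrowed edge $u\to u'$ that has no borrowed edge above it. The result is a forest of the required kind, and no vertex of $R^+$ has been lost. A borrowed edge $uu'$ causes at most one use of $vu$ and one of $vu'$, so all capacities are respected.

Let $\beta=P(v\in R^+\setminus R)$. The expected number of edges used at $v$ is at most $M+\beta$, so the unused capacity at $v$ is at least $x(v)-\beta$. If $P(v\in R^+)<g(v)$, then $\beta<x(v)$, and some edge $uv$ has unused capacity. Since $P(u\in R^+)\ge g(u)\ge g(v)$, the event $\{u\in R^+,\,v\notin R^+\}$ has probability at least $g(v)-P(v\in R^+)$. Add $u\to v$ on a part of this event, until either the capacity is exhausted or $g(v)$ is attained. This raises $\beta$ and the used capacity by the same amount, so the operation can be repeated until $g(v)$ is attained.

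Each vertex causes $O(n^2)$ subdivisions, and all probabilities are multiples of one common denominator. ∎

Write $\langle\psi,X\rangle=\sum_vm_v\psi_vX_v$. For a random vector $X$ on a space $\Omega$ define
$$\|X\|=\max_{\psi\in[-1,1]^V}E|\langle\psi,X\rangle|=\max_{f:\Omega\to[-1,1]}\sum_vm_v|E(fX_v)| .\tag{3.3}$$
A **population** is a finite list of subsets of $V$, regarded as a random set $R$ under the uniform distribution. If $\|1_R-y\|$ is small, then the vertices belong to $R$ with probabilities close to $y$ on average, and this remains so after conditioning on any event that is not too rare.

**LEMMA 3.2:** *For every $\delta'\in(0,1)$ there are $\delta,\theta_0\in(0,1)$ and $K$ such that the following holds for all $\gamma\in(0,1)$ and $0<\theta\le\theta_0$. Let $o\in B\subset V$. Suppose that $m\le\theta$, that $m$ vanishes on $B$, that $z$ supports $x$, that $c(z\mid B)\le1$, and that the ends of all edges of positive capacity lie within $\theta^2$ of $B$. Let $0\le y\le1-x$, and let $R$ be a population with $\|1_R-y\|\le\delta$.*

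*Put $y'=y+\gamma(1-\gamma)x$. Then one can find a population $R'$ of size $K$ with $\|1_{R'}-y'\|\le\delta'$, every member of which*

(a) *has $m$-measure at least $\langle1,y'\rangle-\delta'$, and*

(b) *is joined to the union of $B$ and some member of $R$ by edges of total length at most $\gamma\,c(z\mid B)+\delta'$.*

*The expected running time is polynomial when $\delta'$ and the size of $R$ are fixed.*

*Proof:* Let $\Omega$ index the members of $R$, and put $\bar c=c(z\mid B)$.

*Balancing.* For each nonempty $A\subset\Omega$ apply Lemma 3.1 to $R\cup B$ under the uniform distribution on $A$. The forests use no edge inside $B$, so their expected length is at most $\bar c$. For each $\omega\in\Omega$ list all pairs $(F,N)$ that occur with $\omega$ in any of these applications.

A *rule* assigns to each $\omega$ a distribution on its list. Let $b_v(\omega)$ be the resulting probability that $v\in N$, and $\lambda(\omega)$ the expected length of $F$. By linear programming, find a rule that minimizes
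$$\Phi=\|b-x\|+E(\lambda-\bar c)^+ .$$
We claim that for every positive integer $s$ the minimum satisfies
$$\Phi\le 2s^{-1/2}+(s+1)2^s\delta .\tag{3.4}$$

The quantity $\Phi$ is the maximum of $E\langle Y,b-x\rangle+E[g(\lambda-\bar c)]$ over all $g:\Omega\to[0,1]$ and all convex combinations $Y$ of products $f(\omega)\psi_v$ with values $\pm1$. By the minimax theorem it suffices to find a good rule for each fixed $(Y,g)$.

Sampling $s$ terms of the convex combination gives an average $Y'$ of $s$ products $f_i\psi^i$ with $E\langle1,|Y-Y'|\rangle\le s^{-1/2}$. Partition $\Omega$ into at most $(s+1)2^s$ cells according to the values of $f_1,\dots,f_s$ and $\lfloor sg\rfloor$. On each cell $A$ use the rule that Lemma 3.1 produced for $A$. Since $x\le1-y$, (3.2) gives
$$|E(b_v\mid A)-x(v)|\le|P(v\in R\mid A)-y_v|\qquad(v\notin B).$$
As $Y'$ does not depend on $\omega\in A$, each cell contributes at most $\delta$ to $E\langle Y',b-x\rangle$. Replacing $Y'$ by $Y$ costs at most $s^{-1/2}$. Moreover $E(\lambda\mid A)\le\bar c\le1$, and $g$ exceeds a nonnegative constant on $A$ by less than $1/s$. Hence $E[g(\lambda-\bar c)]\le1/s$, and (3.4) follows. The parameters will be chosen so that $\Phi\le1$.

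*Cutting.* In each listed forest, replace any edge longer than $\theta^2$ by a shortest edge from its lower end to $B$. Give the edge $e$ entering $v$ the *size* $c(e)+m_v\le2\theta$. While possible, take a lowest vertex below which the total size is at least $\theta$. Each branch at this vertex has size less than $3\theta$, so some union of these branches has size in $[\theta,4\theta)$. Remove this union as a *piece*, and supply it with a link of length at most $\theta^2$ from its top vertex to $B$. What finally remains of each tree is also a piece, and needs no link.

Every piece is joined to $R\cup B$ and has length at most $5\theta$, including its link. Its vertices other than the top have $m$-measure at most $4\theta$. At most $(c(F)+1)/\theta$ pieces were removed, so the links of $F$ have total length at most $\theta(c(F)+1)$.

*Sampling.* Choose $\omega$ uniformly. For each pair $(F,N)$ to which the optimal rule gives probability $\pi$, select each piece of $F$ with probability $\gamma\pi$, all selections being independent. A vertex is *hit* if it is a non-top vertex of a selected piece and belongs to the corresponding $N$. The probability $H_v$ of this is at least $1-e^{-\gamma b_v}\ge\gamma(1-\gamma)b_v$. Using an independent coin, keep a hit vertex with probability $\gamma(1-\gamma)b_v/H_v$. Let $\tilde R$ consist of $R(\omega)$ and the kept vertices. Then
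$$E(1_{\tilde R}\mid\omega)=1_R+\gamma(1-\gamma)b .$$

Given $\omega$, the Efron–Stein inequality bounds the variance of $\langle\psi,1_{\tilde R}\rangle$ by $5\theta$ for every $\psi\in[-1,1]^V$. Indeed, the pieces contribute at most $4\theta$ and the coins at most $\sum m_v^2\le\theta$.

Given $\omega$, the total selected length $Z$ has mean at most $\gamma\lambda+\theta(\lambda+1)$, and its variance is at most $5\theta$ times its mean. Also $E\lambda\le2$. With $\xi=\delta+\Phi+8\sqrt\theta$ we obtain
$$\|1_{\tilde R}-y'\|\le\xi,\qquad E(Z-\gamma\bar c)^+\le\xi .\tag{3.5}$$
Choose $s$, and then $\delta$ and $\theta_0$, so that $\xi\le\delta'^2/8$. By Markov's inequality, (a) and (b) hold together with probability at least $1/2$. Conditioning on this event at most doubles the norm in (3.5).

Draw $K=\lceil4/\delta'^2\rceil$ independent outcomes from the conditional law by rejection. Call them $R'_i$, and put $X_i=1_{R'_i}-y'$. By (3.3) and the Cauchy–Schwarz inequality, the population they form satisfies
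$$\|1_{R'}-y'\|^2\le K^{-2}\sum_{i,j}|\langle X_i,X_j\rangle| .$$
The right side has expectation at most $1/K+2\xi\le\delta'^2/2$. Thus the draw succeeds with probability at least $1/2$. Success can be checked by trying the $2^K$ sign vectors $f$, and we repeat until it occurs. ∎

*Proof of Theorem 3.1:* Scale so that $\Lambda=1$, and put $\gamma=1/\lceil2/\zeta\rceil$. We shall apply Lemma 3.2 $(J+1)\gamma^{-2}$ times. Choose the tolerances backwards from the final value $\gamma^2\zeta$, so that each application supplies the hypothesis of the next and no tolerance exceeds $\gamma^2\zeta$. Let $\theta$ be the least $\theta_0$ that occurs, and put $\eta=\theta^2$.

Move the mass $m_v$, in equal parts, to $\lceil1/\theta\rceil$ new copies of $v$ at distance zero from $v$. The copies do not belong to any $B_j$. They inherit $x_j(v)$, and when $x_j(v)>0$ they are joined to $v$ with capacity $2$ in $z_j$.

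Start with the population $\{\emptyset\}$ and $y=0$. For $j=0,\dots,J$ apply the lemma $\gamma^{-2}$ times with $B_j$, $\gamma z_j$ and $\gamma x_j$. After the applications with index $j$ we have $y=(1-\gamma)(x_0+\dots+x_j)$. In particular $y\le1-\gamma$ throughout, so the hypothesis on $y$ always holds. Take any member of the last population, trace its ancestry, and identify copies with their originals. Properties (a) and (b) give (3.1). ∎

## 4. Expanding Search

**THEOREM 4.1:** *For every fixed $\epsilon>0$ there is a randomized algorithm with expected polynomial running time which, on every network, always returns an expanding search $\varphi$ with*
$$ET_\varphi\le(\kappa+\epsilon)\,\mathrm{OPT}_e .$$

We treat the windows separately. An expanding search is **complete** for the window $(w,w+L]$ if it leaves unreached a probability of at most $4e^{-w-L}$. Its **score** is the integral, over its duration, of the smaller of $4e^{-w}$ and the probability not yet reached.

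If we buy complete searches for the successive windows, then at most $4e^{-w}$ is unreached when window $w$ begins. The expected search time is therefore at most the sum of the scores. Only polynomially many windows are needed before $4e^{-w}$ falls below the least positive $p_v$.

Let $\eta$ be given by Theorem 3.1. A **fractional search** for a window consists of:

* a power of two $\Lambda\in[1,8n\Delta/\eta]$;
* trees $S_0\subset\dots\subset S_J$ containing $o$, with vertex sets $B_j$, such that $c(S_J)\le\Lambda$ and $|B_J|\le1+(J+2)/\eta$;
* capacities $z_j$ and vectors $x_j$ satisfying the hypotheses of Theorem 3.1.

We put $q_j=\sum_vp_v(1-\sum_{i\le j}x_i(v))$ and require $q_0\le3e^{-w}$ and $q_J\le3e^{-w-L}$. The **cost** of the fractional search is
$$\Gamma=4e^{-w}\big[c(S_0)+3c(z_0\mid B_0)\big]+\sum_{j=1}^Jq_{j-1}\big[c(S_j\setminus S_{j-1})+c(z_j\mid B_j)\big].\tag{4.1}$$

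The theorem will follow from three lemmas. The first shows that we can do about as well as any fractional search. The other two construct a good one by imitating the plan for the star.

**LEMMA 4.1:** *Given a window for which a fractional search exists, one can find in expected polynomial time a complete search whose score is at most $\Gamma+O(\Lambda e^{-w-L})$, for every fractional search.*

*Proof:* Enumerate $\Lambda$, the trees $S_j$, and numbers $\hat q_j\in[0,4e^{-w}]$ that are multiples of $\zeta e^{-w}$. There are polynomially many choices. For each, minimize (4.1), with $\hat q$ in place of $q$, subject to the hypotheses of Theorem 3.1 and to $q_j\le\hat q_j$. This is a linear program whose cut constraints can be separated by minimum cut computations.

For each feasible program, take an optimal solution and let $A=\{o\}\cup\{v:x_0(v)\ge1/2\}$. Then $p(V\setminus A)\le2\hat q_0\le8e^{-w}$. Apply Lemma 3.1 to the deterministic set $B_0$ and the capacity $2z_0$, which supports $\min\{1,2x_0\}$. Every outcome joins $A$ to $B_0$, and the shortest has length at most $2c(z_0\mid B_0)$. Buy $S_0$ and this forest.

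If some probability remains, apply Theorem 3.1 with $m$ equal to $p$ conditioned on $V\setminus A$. In stage $j=0,\dots,J$ buy what is missing of $S_j$, and then $F_j$. After stage $j$ the unreached probability is at most $\hat q_j+8\zeta e^{-w}$. Among all complete searches so obtained, return one of least score.

Given a fractional search, consider the choice that uses its $\Lambda$, its trees, and its $q_j$ rounded up. The search obtained for this choice leaves unreached at most $3e^{-w-L}+9\zeta e^{-w}$, so it is complete by (2.1). Its total length is $O(J\Lambda)$. By (3.1) its score exceeds $\Gamma$ by $O(J\zeta\Lambda e^{-w})=O(\Lambda e^{-w-L})$ at most. ∎

Now take the levels of an optimal expanding search. The plan for the star suggests covering an edge of level $\ell$, forwards and backwards, at rate $1/a$ from level $\ell$ onwards. Condition (ii) of Theorem 3.1 forces us to buy a skeleton as well, and to pay for it we shall delay the work near the skeleton.

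Put
$$G_0=0.65,\qquad d(G)=G-\frac{G^2}{2a}\quad(0\le G\le G_0),\qquad d_0=d(G_0)=0.5174\ldots$$
The function $d$ is increasing. The **schedule** with level $\ell$ and parameter $G$ is
$$Y(u)=\begin{cases}0&\text{if }u<\ell+d(G),\\ \big(G+u-\ell-d(G)\big)/a&\text{otherwise.}\end{cases}\tag{4.2}$$
Thus work begins after a delay $d(G)$, with a jump $G/a$. The delay is chosen so that the distribution function $\min\{1,Y\}$ has mean $\ell+d(G)+(a-G)^2/(2a)=\ell+a/2$ for every $G$.

**LEMMA 4.2:** *Give each vertex $v$ a schedule $Y_v$ with level $\ell(v)$ and an arbitrary parameter, and put $q(u)=\sum_vp_v(1-Y_v(u))^+$. Then $q(u)\le3e^{-u}$. Every schedule $Y$ with level $\ell$ satisfies*
$$2\int q(u-h)\,dY(u)\le\kappa e^{h-\ell},\tag{4.3}$$
*and if its parameter is $G_0$, then also*
$$q(\ell+d_0-h)+\int q(u-h)\,dY(u)\le\kappa e^{h-\ell}.\tag{4.4}$$

*Proof:* For $g\ge0$ put $I(g)=\int_0^{d_0}e^s(gs-s^2/2)^+ds$. We first show that for all real $r$
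$$g\,q(r)+\int_r^\infty q(u)\,du\le\frac{e^{-r}}a\big[(1+g)(e^a-1)+I(g)\big].\tag{4.5}$$
Let $\tau$ have distribution function $\min\{1,Y_v\}$, let $s=r-\ell(v)$, and let $U$ be uniform on $[0,a]$. The contribution of $v$ to the left side is $p_v$ times $gP(\tau>r)+E(\tau-r)^+$.

If the delay of $v$ has ended by $r$, then $G\ge d(G)$ shows that this expression is at most $gP(U>s)+E(U-s)^+$. Otherwise $s<d_0$ and $\tau>r$, and the expression equals $g+a/2-s$. In both cases it is at most
$$\chi(s)=\max\big\{gP(U>s)+E(U-s)^+,\ (g+a/2-s)1_{\{s<d_0\}}\big\}.$$
The function $\chi$ is nonincreasing, because $d_0<a/2$, and it vanishes for $s\ge a$. By the first part of (2.2), the left side of (4.5) is therefore at most $e^{-r}\int_{\mathbb R}\chi(s)e^sds$. The first term of the maximum integrates to $(1+g)(e^a-1)/a$. The second term equals the first for $s<0$, and exceeds it by $(gs-s^2/2)/a$ for $0\le s<d_0$. This proves (4.5).

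We use the values $e^a-1=3.9215\ldots$ and $e^{d_0}=1.6777\ldots$. Direct integration gives
$$I(g)\le0.1905\,g-0.0342\qquad(g\ge d_0/2).$$
Letting $g\to\infty$ in (4.5) yields $q(r)\le3e^{-r}$.

Apply (4.5) with $r=\ell+d(G)-h$ and $g=G$. Then (4.3) reduces to
$$\frac{I(G)}{e^a-1}\le f(G):=e^{d(G)}-1-G\qquad(0\le G\le G_0).\tag{4.6}$$
We have $f(0)=f'(0)=0$, $f''=e^d(d'^2-1/a)$ and $f'''=e^dd'(d'^2-3/a)<0$. Hence $f(G)/G^2$ is decreasing, and on $(0,1/2]$ it is at least $4f(1/2)>0.097$. On the other hand $gs-s^2/2\le g^2/2$, so the left side of (4.6) is at most
$$\frac{(e^{d_0}-1)\,G^2}{2(e^a-1)}\le0.087\,G^2 .$$
This proves (4.6) on $[0,1/2]$. On $[1/2,G_0]$ the function $f$ is concave, since $f''(1/2)<0$, while $I$ is convex. It remains to check $G=G_0$, where the left side is below $0.023$ and the right side is above $0.027$.

Finally, apply (4.5) with $r=\ell+d_0-h$ and $g=a+G_0$. Then (4.4) reduces to
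$$1+a+G_0+\frac{I(a+G_0)}{e^a-1}\le2e^{d_0}.$$
The left side is below $3.345$ and the right side is above $3.355$. ∎

**LEMMA 4.3:** *Each window has a fractional search with $\Lambda\le4t(w+L)$ and*
$$\Gamma\le\kappa e^h\sum_{e:\,w<\ell(e)\le w+L}c(e)e^{-\ell(e)}+O\big(t(w)e^{-w}\big).\tag{4.7}$$

*Proof:* Let $\mathcal T=\mathcal T(w+L)$, rooted at $o$, and choose a power of two $\Lambda$ between $2t(w+L)$ and $4t(w+L)$. Call $o$ and the vertices and edges of level at most $w$ *old*. Call the rest of $\mathcal T$ *new*.

*The skeleton.* Go through the vertices $v\ne o$ of $\mathcal T$ from the leaves upwards. Select $v$ if some vertex at or below $v$, which has no selected vertex at or above it yet, is farther than $\eta\Lambda$ along $\mathcal T$ from the parent of $v$. The paths that cause selections are edge-disjoint, so at most $1/\eta$ vertices are selected. Every vertex is within $\eta\Lambda$ of $o$ or of a selected vertex at or above it.

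The *spine* is the union of the paths from $o$ to the selected vertices. Let $B$ consist of $o$, the selected vertices, the branch points of the spine, and the spine vertices that have on the spine a new child of higher level (any new child, in the case of $o$). Then $|B|\le1+(J+2)/\eta$. The set $B$ divides the spine into *segments*. The edges of a segment are either all old, or all new and of one level.

For each segment take the single edge joining its ends. Let $S_0$ consist of these edges for the old segments. The edge of a new segment of level $\ell$ belongs to $S_j$ when $u_j\ge\ell+d_0$. Since levels do not decrease away from $o$, the $S_j$ are trees containing $o$, and $c(S_J)\le\Lambda$.

*The schedules.* For a new vertex $v$ let $s(v)$ be the nearest spine vertex at or above it. If $s(v)$ is new, give $v$ the parameter $G$ determined by
$$d(G)=\big(\ell(s(v))+d_0-\ell(v)\big)^+ .$$
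All other vertices get the parameter $0$. New spine vertices have parameter $G_0$, and the edges of a new segment all enter vertices with the same schedule.

Suppose that a new vertex $v$ off the spine has a new parent $v'$. Then $dY_v\le dY_{v'}$ as measures. Indeed, $v'$ starts no later than $v$, and if $v$ has a jump then $v'$ has one at the same point which is at least as large.

*The capacities.* Let $z_0=2$ on old edges and $x_0=1$ on old vertices other than $o$. For $j\ge1$ put $y_j(v)=Y_v(u_j)-Y_v(u_{j-1})$. For new $v$ let $x_j(v)$ be the corresponding increment of $\min\{1,Y_v\}$. Define $z_j$ to be

* $2h/a$ on old edges,
* $2y_j(v)$ on the edge entering a new vertex $v$ off the spine,
* $y_j(v)$ on the edge entering a new vertex $v$ on the spine.

In addition, put capacity $2$ between $o$ and each other vertex of $B_j$. This does not affect $c(z_j\mid B_j)$. All remaining values are zero.

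We check that $z_j$ supports $x_j$. Let $y_j(v)>0$ with $v$ new, and consider a cut separating $v$ from $o$. Because of the added capacities we may assume that it separates $v$ from all of $B_j$.

If $s(v)$ is old, then $y_j(v)\le h/a$, and the path from $v$ up to $B_0$ has capacity at least $2y_j(v)$ throughout. If $s(v)$ is new, then both ends of the segment containing the edge that enters $s(v)$ lie in $B_j$. The cut therefore crosses either the path from $v$ to $s(v)$, or this segment twice. In either case its capacity is at least $2y_j(v)\ge2x_j(v)$.

Whenever $z_j$ is positive on an edge of $\mathcal T$, all vertices of $B$ at or above its ends lie in $B_j$. This gives condition (ii). The capacities placed on $\mathcal T$ are at most $2$, which gives (i). Also $q_j\le q(u_j)\le3e^{-u_j}$, with $q$ as in Lemma 4.2. Thus we have a fractional search.

*The cost.* For $u\in(u_{j-1},u_j]$ we have $q_{j-1}\le q(u-h)$. By (4.3), a new edge $e$ off the spine contributes at most $\kappa e^{h-\ell(e)}c(e)$ to $\Gamma$. Charge each edge of $S_J$ to the edges of its segment, which is at least as long. By (4.4), the same bound then holds for each new edge of the spine. An old edge contributes $O(e^{-w})c(e)$, since $h\sum_jq_j=O(e^{-w})$. ∎

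To complete the proof of Theorem 4.1, run Lemma 4.1 on the successive windows for each offset, and return the best of the $J$ resulting searches. For the offset in (2.4), Lemmas 4.1 and 4.3 and the second part of (2.2) give
$$ET_\varphi\le\big(\kappa e^{2h}+O(1/L)\big)\mathrm{OPT}_e .$$
Choose $h$ small and $L$ large. ∎

*Remarks:*

1. Without the delay, a spine edge would cost $(1+a)/2$ times as much as any other edge. The schedules (4.2) remove this excess and leave the constant of the star unchanged.
2. The degree of the polynomial grows extremely fast as $\epsilon\to0$, because Lemma 3.2 is iterated. We do not claim that the algorithm is practical, nor that $\kappa$ is the best ratio attainable in polynomial time.

## 5. Search by Walking

**THEOREM 5.1:** *For every fixed $\epsilon>0$ there are a constant $C(\epsilon)$ and a randomized algorithm with expected polynomial running time which, on every network, always returns a walk $\psi$ with*
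$$ET_\psi\le(\kappa+\epsilon)\,\mathrm{OPT}_w+C(\epsilon)\,ED .$$

The theorem follows by applying the next two lemmas in succession. For each window let $\rho_w$ be the least $\rho\ge0$ with $P(D>\rho)\le\zeta e^{-w}$. Call a vertex **near** if it lies within $\rho_w$ of $o$. Writing $ED$ as the integral of the quantile function of $D$, we get
$$\sum_w\rho_we^{-w}\le\frac{ED}{\zeta(1-e^{-h})}=C\cdot ED .\tag{5.1}$$

**LEMMA 5.1:** *For suitable $h$ and $J$, the algorithm of Section 4 returns an expanding search $\varphi$ with $ET_\varphi\le(1+\epsilon)\mathrm{OPT}_w+C\cdot ED$.*

*Proof:* Take the levels of an optimal walk, and fix a window. Let every $S_j$ consist of $o$ alone. Let $z_0$ be the closed tour from $o$ through the near vertices of level at most $w$, in the order of the walk, with edges counted with multiplicity. For $j\ge1$ let $z_j$ be the analogous tour through the near vertices of level $u_j$. Let $x_j$ indicate the vertices of the tour other than $o$.

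These tours have lengths at most $t(w)+2\rho_w$ and $t(u_j)-t(u_{j-1})+2\rho_w$, respectively. By (2.1) and (2.2),
$$q_{j-1}\le e^{-u_j}+\zeta e^{-w}\le(1+1/J)e^{-u_j}\qquad(1\le j\le J+1).$$
Choose a power of two $\Lambda$ between $t(w+L)+3\rho_w/\eta$ and twice this number. We obtain a fractional search for which $\Gamma+O(\Lambda e^{-w-L})$ is at most
$$(1+1/J)\sum_{w<\ell(e)\le w+L}c(e)e^{-\ell(e)}+O\big(t(w)e^{-w}+t(w+L)e^{-w-L}\big)+C\rho_we^{-w}.$$
Apply Lemma 4.1, sum over the windows, and use (2.2), (2.4) and (5.1). ∎

**LEMMA 5.2:** *For suitable $h$ and $J$, any expanding search $\varphi$ can be converted in polynomial time into a walk $\psi$ with $ET_\psi\le(\kappa+\epsilon)ET_\varphi+C\cdot ED$.*

*Proof:* Take the levels of $\varphi$ and an offset satisfying (2.4). Fix a depth-first order of the tree of $\varphi$. Put $k=\lceil a/h\rceil$ and $\beta=(e^{kh}-1)/(kh)$. The part of the walk belonging to a window will end with a full tour of $\mathcal T(w+L)$. Hence all vertices of level at most $w$ have been visited when that part begins.

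The near vertices with levels in the window have total probability at most $e^{-w}$. First visit, by separate trips from $o$, those with $p_v>\zeta e^{-w}$. There are at most $1/\zeta$ of them. Divide the others into at most $1+1/\zeta$ groups, consecutive in the depth-first order, each of probability at most $2\zeta e^{-w}$.

Give the groups independent uniform phases modulo $k$. In stage $j=1,\dots,J$, for each group of phase $j\bmod k$, make a closed trip from $o$ through its vertices of level at most $u_j$, in depth-first order. The trips that all groups together would require at stage $j$ have total length at most $2t(u_j)+C\rho_w$. Each is made with probability $1/k$.

A grouped vertex of level $u_i$ is due to be visited at stage $i+U$, where $U$ is uniform on $\{0,\dots,k-1\}$. By (2.2), the expected probability still unvisited before stage $j\le J+1$ is at most
$$\zeta e^{-w}+\frac1k\sum_{i=0}^{k-1}e^{-u_j+ih}\le\zeta e^{-w}+\beta e^{-u_j}.$$
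Here stage $J+1$ is the final tour. Conditioning on the phase of one group raises this bound by at most $2\zeta e^{-w}$. By (2.1), the expected contribution of the window to $ET_\psi$ is therefore at most
$$\frac2k\Big(\beta+\frac1J\Big)\sum_{j=1}^Jt(u_j)e^{-u_j}+O\big(t(w+L)e^{-w-L}\big)+C\rho_we^{-w}.$$
The number of phase assignments in a window is bounded, so we can try them all and take the best. Summing over the windows and using (2.3), (2.4) and (5.1), we find
$$ET_\psi\le\Big[\frac{2(\beta+1/J)e^{2h}}{kh}+O(1/L)\Big]ET_\varphi+C\cdot ED .$$
As $h\to0$ and $L\to\infty$ we have $kh\to a$, and the bracket tends to $2(e^a-1)/a^2=\kappa$. ∎

*Remarks and Special Cases:*

1. Theorem 5.1 gives the ratio $\kappa+2\epsilon$ on all networks with $ED\le\epsilon\,\mathrm{OPT}_w/C(\epsilon)$. When $ED$ is comparable with $\mathrm{OPT}_w$, it does not improve the ratio of [7].
2. Suppose that the vertices other than $o$ are equally likely, and that the ratio of the largest to the smallest positive distance is $o(n)$. Then $ED=o(\mathrm{OPT}_w)$, because $\mathrm{OPT}_w$ is at least $n/2$ times the smallest distance. For such networks Theorem 5.1 gives an asymptotic ratio of $\kappa+\epsilon$ for the minimum latency problem.
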